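# A Lattice Layer for the Gaussian Parallel Relay Channel with Bandwidth Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rezaei, Oveis Gharan and Khandani proposed the Combined Amplify-and-Decode Forward (CADF) scheme for the symmetric Gaussian parallel relay channel with $M$ relays and $\rho$ first-hop uses per second-hop use. For $\rho>1$, it obtains the coherence gain $M$ on only one of these $\rho$ dimensions. We add a lattice layer that extends the gain to the others, and prove an upper bound that holds for all codes.

Let the source and per-relay powers be $P_s=M^{p+o(1)}$ and $P_r=M^{q+o(1)}$. For $\rho>1$, $p>-1$ and $q>\max(0,\rho p-1)$, the new rate exceeds the CADF rate by $\Omega(\log M)$. For $\rho\ge2$ and $p>-1$, we find the sharp threshold $q^*=\rho(2+p)-3-\min(p,0)$. Above it, the scheme meets the broadcast cut to within $o(1)$. Below it, every code misses that cut by $\Omega(\log M)$. Finally, if $MP_s=M^{o(1)}$ is bounded away from zero and $P_r/(MP_s)\to\infty$, the capacity is $(1+o(1))\frac{\theta}{2}\log(1+\rho MP_s/\theta)$ with $\theta=\min(\rho,2+q)$.

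## I. Introduction

### A. Motivation

Averaging the observations of $M$ relays multiplies the signal-to-noise ratio by $M$. Amplify-and-Forward (AF) lets the second hop do this averaging, at the cost of one channel use per average. When the first hop is wider, there are more averages to form than channel uses. We study whether relay power can replace the missing bandwidth, and how much power this takes.

### B. History

The channel is due to Schein and Gallager [2], who studied AF and Decode-and-Forward (DF). Gastpar and Vetterli [3] proved that AF is asymptotically optimal in certain large networks. For unequal bandwidths, Kochman, Khina, Erez and Zamir [4] introduced Rematch-and-Forward (RF). Rezaei, Oveis Gharan and Khandani [1] then showed that CADF is at least as good as RF.

For equal bandwidths, Niesen and Diggavi [5] approximated the symmetric capacity to within $1.8$ bits by bursty AF, and Parvaresh and Etkin [6] studied superposition at low SNR. Chern and Özgür [7] obtained an $O(\log M)$ gap for arbitrary gains, using noisy network coding or partial DF. That gap has the same order as the coherence gain, so it leaves our question open. Bounds sharper than the cut-set bound are known for relays with noiseless outgoing links; see [8], [9] and their references.

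### C. Contributions and Relation to Previous Works

Theorem 1 gives a *Lattice CADF (LCADF)* rate that contains the rate of [1] as a special case. Theorem 2 shows an unbounded improvement for $\rho>1$, $p>-1$ and $q>\max(0,\rho p-1)$. Theorem 3 is an upper bound for arbitrary codebooks and arbitrary, possibly different, relay maps. Together they give the threshold (Theorem 4) and the asymptotic capacity (Theorem 5), under the conditions in the abstract. We claim no improvement for $\rho\le1$.

The scheme uses known ingredients. Decoding a sum with a linear code is due to Körner and Marton [10], with Gaussian versions by Nazer and Gastpar [11] and Krithivasan and Pradhan [12]. Several sums are packed into one lattice codeword in [13]. Carrying data in the choice of a quantizer coset is the idea of [14].

The upper bound charges the relays for the noise they forward, as Oohama [15] does in the CEO problem. It uses the variance-drop and projection arguments of [16], [17], and Gaussian interpolation [18]. Its main step is that each direction in which the channel output has appreciable Fisher information costs about $\frac12\log M$ in noise entropy.

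Section II gives the model, Section III the results, and Section IV an example. Section V concludes. The two longer proofs are in the appendices.

### D. Notation

Rates are in nats per second-hop use, and $C(x)=\frac12\ln(1+x)$. We put $p_+=\max(p,0)$ and $p_-=\min(p,0)$. A quantity has *exponent* $x$ if it equals $M^{x+o(1)}$. A rate has *pre-log* $x$ if it equals $(\frac x2+o(1))\ln M$. We write $|\cdot|$ for Euclidean norm or cardinality, and $\|\cdot\|$ for the Frobenius norm.

## II. The System Model

We use the model of [1]. A code has $N=\lfloor\rho n\rfloor$ uses of the broadcast (BC) hop and $n$ uses of the multiple-access (MAC) hop. The source sends a codeword $X\in\mathbb R^N$. Relay $m$ and the destination receive

$$Y_m=X+Z_m,\qquad Y=\sum_{m=1}^M f_m(Y_m)+Z,$$

where $f_m:\mathbb R^N\to\mathbb R^n$ is the relay map and the noises are independent standard Gaussian vectors. The constraints are $E|X|^2\le NP_s$ and $E|f_m(Y_m)|^2\le nP_r$. The capacity satisfies

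$$C_s\le\min\{\rho C(MP_s),\,C(M^2P_r)\}.\tag{1}$$

In asymptotic statements, $\rho$ is fixed, $M\to\infty$, and $P_s,P_r$ have exponents $p,q$.

## III. The Bandwidth Mismatch Case

### A. The Lattice CADF (LCADF) Scheme

Band $l$ takes $\alpha_l$ MAC dimensions and $\alpha_l\theta_l$ BC dimensions. In this band the source uses power $S_l$. Of this, $S_l-P_l$ carries a DF message and $P_l$ carries messages that the relays do not decode. The relays amplify $\alpha_l$ of the BC dimensions with power gain $a_l$, so the amplified layer arrives with power, including noise,

$$\Gamma_l=1+Ma_l+M^2a_lP_l .$$

There are two kinds of bands.

- A *plain band* has $\theta_l=1$ and $M_l=r_l=D_l=\Xi_l=0$.
- A *lattice band* has $\theta_l\ge2$. At any time, $M_l\in\{1,\dots,M\}$ relays quantize the remaining dimensions with distortion $\delta_l>0$, and the destination recovers the sum of the quantized vectors. This layer also carries DF data at rate $r_l$. We put
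$$\Xi_l=M_l\Big(1+\frac{1+M_lP_l}{\delta_l}\Big),\qquad D_l=e^{2r_l}\,\Gamma_l\,\Xi_l^{\theta_l-2}.$$

The relay power left for coherent transmission of the DF message is

$$Q_l=P_r-a_l(1+P_l)-\frac{M_l}{M}D_l\Big(1+\frac{1+P_l}{\delta_l}\Big),\tag{2}$$

where the last term is absent in a plain band. A further $\beta_1$ BC dimensions, with power $S_0$, and $\beta_2$ MAC dimensions carry only DF data.

**Theorem 1** *The LCADF scheme achieves*

$$\begin{aligned}R={}&\sum_l\alpha_l\Big[C\Big(\frac{M^2a_lP_l}{1+Ma_l}\Big)+(\theta_l-1)C\Big(\frac{M_lP_l}{1+\delta_l}\Big)\Big]\\&+\min\Big\{\sum_l\alpha_l\theta_l\big[C(S_l)-C(P_l)\big]+\beta_1C(S_0),\\&\qquad\qquad\sum_l\alpha_l\Big[r_l+C\Big(\frac{M^2Q_l}{\Gamma_l+D_l\Xi_l}\Big)\Big]+\beta_2C(M^2P_r)\Big\}\end{aligned}\tag{3}$$

*for any finite family of bands with nonnegative parameters, subject to $P_l\le S_l$, $Q_l\ge0$ and*

$$\sum_l\alpha_l\theta_l+\beta_1=\rho,\qquad\sum_l\alpha_l+\beta_2=1,\qquad\sum_l\alpha_l\theta_lS_l+\beta_1S_0\le\rho P_s .$$

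*Proof:* See Appendix A. ■

Let $R_{LCADF}$ be the supremum of (3). With plain bands only and $S_l=S_0=P_s$, (3) is the CADF rate [1, eq. (25)]. Hence $R_{LCADF}\ge R_{CADF}$ for all parameters.

### B. Comparison with the Earlier Schemes

**Proposition 1** *With plain bands only, (3) is at most*

$$\bar R=\rho C(P_s)+\min\{\tfrac12\ln M,\ C(\rho MP_s)\}.\tag{4}$$

*Proof:* Bound the AF term by $C(MP_l)$ and take the first term of the minimum. By concavity, the terms $C(S_l)$ and $C(S_0)$ contribute at most $\rho C(P_s)$. What remains is $\sum_l\alpha_l[C(MP_l)-C(P_l)]$. Since $\sum_l\alpha_l\le1$, this is at most $\frac12\ln M$, and by concavity it is also at most $C(\rho MP_s)$. ■

For $p>-1$, $\bar R$ has pre-log $1+p_-+\rho p_+$. It does not involve $P_r$, so it covers CADF with time sharing and power control, and hence DF, bursty AF and RF.

**Remark 1** With Gaussian inputs and Gaussian quantization noise of variance $\sigma^2$, the noisy network coding rate is at most both $\rho C(MP_s/(1+\sigma^2))$ and $C(MP_r)-\rho MC(\sigma^{-2})$. A positive rate forces $M/(1+\sigma^2)=O(\ln M)$, so its pre-log is at most $\rho p_+$.

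**Theorem 2** *Let $\rho>1$, $p>-1$ and $q>\max(0,\rho p-1)$. Then*

$$\liminf_{M\to\infty}\frac{R_{LCADF}-\bar R}{\frac12\ln M}\ \ge\ \min(1,\rho-1)\cdot\min\Big\{1+p_-,\ q,\ \frac{1+q-\rho p_+}{2}\Big\}>0 .$$

*If also $\rho\ge2$ and $p\ge0$, the limit inferior is at least $\min\{\rho-1,\,q,\,(1+q-\rho p)/2\}$.*

*Proof:* Take $S_l=S_0=P_s$, $P_l=\min(P_s,1)$, $a_l=1/M$ and $\delta_l=1$. The AF term in each band has pre-log $1+p_-$, which is also the exponent of $\Gamma_l$. The first term of the minimum in (3) has pre-log $\rho p_+$.

Fix $y>0$ below the three-term minimum in the statement. Use a lattice band of width $\alpha_1=\min(1,\rho-1)$ with $\theta_1=2$ and $M_1=\lceil M^{y-p_-}\rceil$, and a plain band of width $1-\alpha_1$. The lattice term in (3) contributes pre-log $\alpha_1y$.

If $p<0$, take $r_1=0$. The last term of (2) has exponent $y<q$, so the choice is feasible.

If $p\ge0$, give $r_1$ a pre-log slightly below $q-y$, which is again feasible. Per dimension, the lattice band then carries DF data with pre-log $1+q-2y$, and the plain band with pre-log $1+q$. Both exceed $\rho p$, which proves the first claim.

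The second claim needs proof only when its minimum exceeds 1. Take $y>1$ below that minimum, and one band with $\alpha_1=1$, $\theta_1=1+y$, $M_1=M$ and $r_1$ of pre-log $\rho p$. Then $D_1$ has exponent $2y-1+\rho p<q$, and (3) has pre-log $1+y+\rho p$. ■

The condition $q>\rho p-1$ cannot be removed. If $p\ge0$ and $q\le\rho p-1$, the second term of (1) has pre-log at most that of $\bar R$.

### C. The Upper Bound

Define

$$C_0=\rho C(2)+C\big(MP_r+M^2P_r\min(P_s,1)\big).$$

**Theorem 3** *Let $K\ge3$ and $s\ge2$ be integers such that $T=(1-\frac1s)\ln M-80s\ln K>0$. Then $C_s\le C_0$ and*

$$C_s\le\rho C\Big(\frac{2MP_s}{K}\Big)+\vartheta\,C\Big(\frac{\rho\min(MP_s,2K)}{\vartheta}\Big)+\frac{14\rho}{K},\tag{5}$$

*where*

$$\vartheta=\frac{2(C_0-C_s)+\ln M}{T}+\frac{2\rho}{K}.$$

*Proof:* See Appendix B. ■

Here $\vartheta$ bounds the number of BC dimensions, per MAC use, on which the destination can obtain a gain larger than $M/K$.

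### D. Capacity Results

**Theorem 4** *Let $\rho>1$, $p>-1$ and $q^*=\rho(2+p)-3-p_-$.*

*(i) If $q>\max(q^*,1+p_-)$, then both $R_{LCADF}$ and $C_s$ equal $\rho C(MP_s)-o(1)$.*

*(ii) If $q<q^*$, there is $c=c(\rho,p,q)>0$ such that $C_s\le\rho C(MP_s)-c\ln M$ for all large $M$.*

*The two thresholds coincide when $\rho(2+p)\ge2(2+p_-)$, and in particular for every $\rho\ge2$.*

*Proof:* (i) Take $\delta_l=\delta=1/\ln M$, $a_l=1/(M\delta)$ and $S_l=P_s$, with $M_l=M$ in lattice bands. Take $P_l=P$, where $P=P_s$ if $p\le0$ and $P=\ln M$ if $p>0$. In a lattice band, $\Gamma_l$ and $\Xi_l$ then have exponents $1+p_-$ and $2+p_-$.

*Case 1: $\rho\ge2$.* Use one band with $\alpha_1=1$, $\theta_1=\rho$ and $r_1=\rho[C(P_s)-C(P)]$. The last term of (2) has exponent

$$1+p_-+(\rho-2)(2+p_-)+\rho p_+=q^*<q.$$

*Case 2: $\rho<2$.* Use a lattice band of width $\rho-1$ with $\theta_1=2$, and a plain band of width $2-\rho$. Any $r_1$ of pre-log below $q-1-p_-$ is feasible. For $p\le0$ there is no DF message. For $p>0$, the MAC can carry DF data at any pre-log below $(\rho-1)(q-1)+(2-\rho)(q+1)$, and this exceeds $\rho p$ because $q>q^*$.

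In both cases (3) equals $\rho[C(MP/(1+\delta))+C(P_s)-C(P)]$, which is $\rho C(MP_s)-o(1)$. Together with (1), this proves (i).

(ii) Put $\Delta=q^*-q$. Since $C_s$ is nondecreasing in $P_r$, we may assume $\Delta<\rho-1$. Then $2C_0+\ln M=(\rho(2+p)-\Delta+o(1))\ln M$. Choose $s$, and then $a\in(0,1+p)$, such that $1/s+80sa\le\Delta/(4\rho)$. Take $K=\lceil M^a\rceil$.

Consider a subsequence along which $C_s$ has pre-log $\rho(1+p)-\gamma$. If $\gamma\le\Delta/2$, then

$$\lim\vartheta=\frac{\rho-\Delta+\gamma}{1-1/s-80sa}\le\rho-\frac\Delta4 .$$

Comparing pre-logs in (5) gives $\gamma\ge a(\rho-\lim\vartheta)\ge a\Delta/4$. Thus $\gamma\ge\min(\Delta/2,a\Delta/4)$ along every such subsequence. ■

For a fixed source power and $\rho\ge2$, the critical per-relay power is therefore $M^{2\rho-3+o(1)}$, whereas (1) would allow $M^{\rho-2}$. Above the threshold, $R_{LCADF}/\bar R\to\rho$.

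**Theorem 5** *Let $\rho>0$, $MP_s=M^{o(1)}$, $\liminf MP_s>0$ and $P_r/(MP_s)\to\infty$. With $\theta^*=\min(\rho,2+q)$, both $R_{LCADF}$ and $C_s$ equal*

$$(1+o(1))\,\theta^*\,C\Big(\frac{\rho MP_s}{\theta^*}\Big).$$

*Proof:* Let $\theta=\theta^*$ if $\theta^*\le2$, and otherwise fix $\theta\in(2,\theta^*)$. Choose bands that occupy $\theta$ BC dimensions:

- for $\theta\le1$, one plain band;
- for $1<\theta<2$, a lattice band of width $\theta-1$ with $\theta_1=2$, and a plain band of width $2-\theta$;
- for $\theta\ge2$, one lattice band of width 1.

Set $P_l=S_l=\rho P_s/\theta$, $S_0=r_l=0$, $\delta_l=\delta$ and $a_l=1/(M\delta)$, with $M_l=M$ in the lattice band. For fixed $\delta$, the relay power needed is $O\big(MP_s(M^2P_s)^{\max(\theta-2,0)}\big)=o(P_r)$. The rate is $\theta C(\rho MP_s/(\theta(1+\delta)))$. Now let $\delta\to0$ and $\theta\to\theta^*$.

For the converse, take $K=\lceil MP_s\ln M\rceil$ and fix $s$. The first and last terms of (5) vanish, and $\limsup\vartheta\le(2+q)/(1-1/s)$. The function $\vartheta\mapsto\vartheta C(x/\vartheta)$ is increasing, and multiplying $\vartheta$ by $1+\epsilon$ multiplies it by at most $1+\epsilon$. Let $s\to\infty$ and combine with (1). ■

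In this regime $\bar R=C(\rho MP_s)+o(1)$, which corresponds to $\theta=1$.

## IV. Numerical Results

Take $\rho=2$, $P_s=1$ and $P_r=3M+7$. One lattice band with $\alpha_1=1$, $\theta_1=2$, $M_1=M$, $P_1=S_1=\delta_1=1$, $a_1=1/M$ and $r_1=0$ achieves $2C(M/2)$. The table gives rates in bits. The parameters have not been optimized.

| $M$ | Bound (4) on CADF | LCADF | Upper bound (1) |
|---|---|---|---|
| 16 | 3.00 | 3.17 | 4.09 |
| 64 | 4.00 | 5.04 | 6.02 |
| 256 | 5.00 | 7.01 | 8.01 |
| 1024 | 6.00 | 9.00 | 10.00 |

## V. Conclusion

A lattice layer lets the relays trade power for second-hop bandwidth while keeping the coherence gain. For $\rho\ge2$ and $p>-1$, it reaches the broadcast cut at the best possible threshold for the relay power exponent. Under the hypotheses of Theorem 5 it achieves the capacity asymptotically. For $p>-1$, we have not determined the capacity pre-log below $q^*$, nor the exact threshold when $\rho>1$ and $q^*<1+p_-$.

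## Appendix A: Proof of Theorem 1

We use two published results.

1. There are lattices in $\mathbb R^n$ with covering radius $\sqrt{nD}$ and cell volume $(2\pi eD)^{n/2}e^{-o(n)}$, whose Voronoi cell contains an $\mathcal N(0,\Gamma I)$ vector with probability tending to one whenever $\Gamma<D$ [19].
2. A Gaussian codebook of power $P$ with nearest-neighbor decoding achieves $C(P/\sigma^2)$ over any independent additive noise whose energy per dimension is at most $\sigma^2+o(1)$ in probability [20].

The uniform density on a Voronoi cell from result 1 is at most $e^{o(n)}$ times the $\mathcal N(0,DI)$ density. Hence the energies below obey the usual Gaussian exponential tail bounds.

By continuity of (3), we may assume that the power constraints have slack and that $D_l>e^{2r_l}\Gamma_l\Xi_l^{\theta_l-2}$. Divide each lattice band into $M$ equal blocks, and shift the set of $M_l$ active relays cyclically from block to block. This produces the factor $M_l/M$ in (2).

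We describe one block of $n$ MAC uses, and drop the index $l$ except in $M_l$. A plain band is the same without the lattice layer.

*Codebook Construction:* Let $n'=(\theta-2)n$, rounded down. Generate independent Gaussian codebooks of power $P$ and lengths $n,n,n'$, and Gaussian DF codebooks for both hops. Take lattices $\Lambda\subset\mathbb R^n$ and $\Lambda'\subset\mathbb R^{n'}$ from result 1, with covering radii $\sqrt{nD}$ and $\sqrt{n'\delta}$. Choose a homomorphism

$$\Phi:\Lambda'\times\mathbb Z\to\mathbb R^n/\Lambda$$

by mapping a basis to independent uniform points. Every nonzero argument then has a uniform image. Let $\mathbf d_m,\mathbf d'_m$ be independent dithers, uniform on the cells of $\Lambda,\Lambda'$.

*Encoding at the source:* Send codewords $\mathbf x^{(1)},\mathbf x^{(2)},\mathbf x^{(3)}$ from the three codebooks in succession, and superimpose a DF codeword of power $S-P$.

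*Decoding and encoding at relay $m$:* The relay decodes the DF codeword, which is possible at rates below $C(S)-C(P)$ per dimension. Subtracting it leaves $\mathbf y_m^{(i)}=\mathbf x^{(i)}+\mathbf z_m^{(i)}$. The DF data of all bands are pooled and redistributed over the MAC.

An active relay quantizes $\mathbf y^{(3)}_m+\mathbf d'_m$ to the nearest point

$$\mathbf v_m=\mathbf y^{(3)}_m+\mathbf d'_m+\mathbf e'_m\in\Lambda'.$$

One active relay sets $w_m=w\in[1,e^{nr}]$, an integer carrying DF data, and the others set $w_m=0$. The relay then finds the point

$$\mathbf u_m=\sqrt{D/\delta}\;\mathbf y_m^{(2)}+\mathbf e_m$$

of the coset $\Phi(\mathbf v_m,w_m)+\mathbf d_m+\Lambda$ nearest to $\sqrt{D/\delta}\,\mathbf y^{(2)}_m$. Inactive relays set $\mathbf u_m=0$.

Relay $m$ sends $\sqrt a\,\mathbf y_m^{(1)}+\mathbf u_m$ plus a common DF codeword of power $Q$. Because of the dithers, the errors $\mathbf e_m,\mathbf e'_m$ are uniform on the Voronoi cells, and independent of each other and of all codewords and noises. The power used is therefore as in (2).

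*Decoding at the final destination:* The common DF codeword sees independent noise of energy at most $\Gamma+D\Xi+o(1)$ per dimension. Decode it by result 2 and subtract it. What remains is $\sum_m\mathbf u_m+\mathbf y_{AF}$, where the amplified layer $\mathbf y_{AF}$ is $\mathcal N(0,\Gamma I)$ over the random codebook.

Let sums now run over the active relays, and put $\mathbf v=\sum\mathbf v_m$. Removing the dithers and reducing modulo $\Lambda$ gives

$$\Phi(\mathbf v,w)+\mathbf y_{AF}\pmod\Lambda.\tag{6}$$

The vector $\mathbf v-\sum\mathbf d'_m$ has energy at most $n'\delta(\Xi+\epsilon)$ with high probability. Since $\sum\mathbf d'_m$ is uniform modulo $\Lambda'$, the expected number of points of $\Lambda'$ in the corresponding ball is $(\Xi+\epsilon)^{n'/2}e^{o(n)}$.

The map $\Phi$ is independent of $\mathbf v$, $w$, the dithers and $\mathbf y_{AF}$. Hence the image of a wrong candidate lies within $\sqrt{n(\Gamma+\epsilon)}$ of (6) with probability at most $((\Gamma+\epsilon)/D)^{n/2}e^{o(n)}$. Since $D>e^{2r}\Gamma\Xi^{\theta-2}$, the union bound shows that $(\mathbf v,w)$ is recovered for small $\epsilon$. Since $D>\Gamma$, result 1 then recovers $\mathbf y_{AF}$, and hence $\sum\mathbf u_m$.

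The vectors $\mathbf y_{AF}$, $\sum\mathbf u_m$ and $\mathbf v-\sum\mathbf d'_m$ are observations of the three codewords with signal-to-noise ratios

$$\frac{M^2aP}{1+Ma},\qquad\frac{M_lP}{1+\delta},\qquad\frac{M_lP}{1+\delta}.$$

Result 2 gives the first line of (3). The two terms of the minimum are the total DF rates of the two hops.

Finally, let a node stay silent if its transmission would violate its power constraint, an event of vanishing probability. The average error probability tends to zero, so some realization of the codebooks, dithers and $\Phi$ is a good deterministic code. ■

## Appendix B: Proof of Theorem 3

Fix a code. Write $Z_m=(\zeta'_m+\zeta_m)/\sqrt2$ with independent standard Gaussian vectors, and put $A_m=X+\zeta'_m/\sqrt2$ and $A=(A_m)_m$. The letter $\nu$ denotes a fresh standard Gaussian vector.

For real $k\in[1,M]$, a *$k$-sample* is a random set that contains each relay independently with probability $k/M$. For a $k$-sample $B$ and an independent $\xi\sim\mathcal N(0,\frac kMI_n)$, define

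$$V=\sum_{m\in B}f_m(Y_m)+\xi,\qquad F=\frac1{\sqrt k}E\Big[\sum_{m\in B}\zeta_m\,\Big|\,V,B,A_B\Big],\qquad J(x)=E[FF^{\mathsf T}\mid X=x].\tag{7}$$

Thus $J$ is a normalized Fisher information matrix. Lemmas 1 and 2 bound the number of its large eigenvalues. Lemma 3 shows that the other directions convey little information.

### 1) The entropy of a sum

**Lemma 1** *Let $(A_m,g_m,\zeta_m)$, $1\le m\le M$, be independent triples with $g_m,\zeta_m\in\mathbb R^d$. Suppose that $\zeta_m$ is standard Gaussian and independent of $A_m$, that $E[g_m|A_m]=0$, and that for some $\tau\in(0,1]$*

$$\frac1M\sum_mE\,g_m\zeta_m^{\mathsf T}=I,\qquad\frac1M\sum_mE|g_m|^2\le\frac d\tau.\tag{8}$$

*If $B$ is an independent $j$-sample and $G=\sum_{m\in B}g_m$, then*

$$h(G+\tau^{-4}\nu\mid B,A)\ge\frac d2\ln(2\pi ej)-21d .$$

*Proof:* Let $E'$ denote expectation given $(B,A)$. For $\sigma>0$ put

$$\varphi=E'[\nu\mid G+\sigma\nu],\qquad H=E'\varphi\nu^{\mathsf T}=E'\varphi\varphi^{\mathsf T},\qquad\iota(j,\sigma)=E\operatorname{tr}H .$$

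Then $0\preceq H\preceq I$. By de Bruijn's identity, $\iota$ is the derivative of $h(G+\sigma\nu|B,A)$ with respect to $\ln\sigma$. It is nonincreasing in $j$, because extra independent summands degrade the observation of $\nu$.

Let $\eta=j^{-1/4}$ and write $\nu=\eta\nu_1+\sqrt{1-\eta^2}\,\nu_2$ with independent standard $\nu_1,\nu_2$. For $m\in B$, the vector $\psi_m=E'[\varphi|g_m,\nu_1]$ is a function of $O_m=g_m+\sigma\eta\nu_1$.

Expand $\varphi$ orthogonally, by the Hoeffding decomposition in the $g_m$ and by Hermite degree in $\nu$. The constant term is zero, and the term that is linear in $\nu$ and involves no $g_m$ is $H\nu$. Passing to $\psi_m$ removes every term involving another $g_{m'}$, and multiplies the norm of a term of Hermite degree $i$ by $\eta^i$. A term involving some $g_m$ survives for at most one $m$. Therefore

$$\sum_{m\in B}E'|\psi_m-\eta H\nu_1|^2\le(1+|B|\eta^4)\,d,$$

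and the right side has mean $2d$.

Put $\chi_m=\psi_m-HO_m/\sigma$, which is also a function of $O_m$. By the last bound and (8),

$$\Big(E\sum_{m\in B}|\chi_m|^2\Big)^{1/2}\le\sqrt{2d}+\frac1\sigma\sqrt{jd/\tau}.$$

The divergence of a law from the standard Gaussian is at least half the squared norm of its mean. Hence, given $(B,A)$,

$$E'\big|E'[\zeta_m|O_m]\big|^2\le2I(\zeta_m;O_m)\le\frac{E'|g_m|^2}{\sigma^2\eta^2}.$$

With $R_m=E[g_m\zeta_m^{\mathsf T}|A_m]$, the definition of $\chi_m$ gives

$$\frac1\sigma\operatorname{tr}(HR_m)=E'\langle\zeta_m,\varphi\rangle-E'\big\langle E'[\zeta_m|O_m],\chi_m\big\rangle .$$

Sum over $m\in B$, take expectations and apply Cauchy–Schwarz. The first terms on the right contribute $E\langle\sum_B\zeta_m,\varphi\rangle\le d\sqrt j$. For $\hat R=j^{-1}\sum_{m\in B}R_m$ we obtain

$$E\operatorname{tr}(H\hat R)\le d\Big[\frac\sigma{\sqrt j}+\sqrt{\frac2\tau}\,j^{-1/4}+\frac{j^{1/4}}{\tau\sigma}\Big].$$

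Bessel's inequality gives $E\|R_m\|^2\le E|g_m|^2$. By (8) and independence, $E\|\hat R-I\|^2\le d/(\tau j)$. Consequently

$$\iota(j,\sigma)\le d\Big[\frac{\sigma}{\sqrt j}+\frac1\tau\Big(3j^{-1/4}+\frac{j^{1/4}}\sigma\Big)\Big].$$

For $1\le\sigma\le\sqrt j$, apply this with $\min(j,\sigma^3)$ in place of $j$. By monotonicity,

$$\iota(j,\sigma)\le d\big[\sigma/\sqrt j+5\sigma^{-1/4}/\tau\big].$$

The integral of this bound against $d\ln\sigma$ over $[\tau^{-4},\sqrt j]$ is at most $21d$. For $\sigma\ge\sqrt j$ the entropy is at least $h(\sigma\nu)\ge\frac d2\ln(2\pi ej)$. This proves the lemma, including the case $\tau^{-4}>\sqrt j$. ■

**Lemma 2** *Let $d(x)$ be the number of eigenvalues of $J(x)$ above $\tau\in(0,1]$. For every integer $s\ge2$,*

$$h(Y|X=x)-\frac n2\ln\frac{2\pi e}M\ \ge\ \frac{d(x)}2\Big[\Big(1-\frac1s\Big)\ln k-s\Big(8\ln\frac1\tau+45\Big)\Big].$$

*Proof:* Condition throughout on $X=x$. The left side is nonnegative, so we may assume $d=d(x)\ge1$ and $b=k^{1/s}\ge2$.

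Project $F$ onto the span of the $d$ eigenvectors, and multiply it by $\sqrt k\,J(x)^{-1}$ on that span. Call the result $\tilde F$, and let $\tilde\zeta_m$ be the projection of $\zeta_m$. Then

$$E[\tilde F|B,A]=0,\qquad E|\tilde F|^2\le kd/\tau,\qquad E\,\tilde F\Big(\sum_{m\in B}\tilde\zeta_m\Big)^{\mathsf T}=kI .$$

The vector $\tilde F$ is a function of the independent variables $\xi$ and $\omega_m=(1_{m\in B},A_m,\zeta_m)$. Its first-order Hoeffding term in $\omega_m$ is $1_{m\in B}\,g_m$, where $g_m=E[\tilde F|m\in B,A_m,\zeta_m]$. These terms are orthogonal, so the triples $(A_m,g_m,\tilde\zeta_m)$ satisfy the hypotheses of Lemma 1.

Take nested random sets $\mathcal R_0\subset\dots\subset\mathcal R_{s-1}$, independent of everything else, where $\mathcal R_i$ contains each relay independently with probability $b^i/k$. Then $B_i=B\cap\mathcal R_i$ is a $b^i$-sample. Split off from $\xi$ an independent Gaussian summand $\xi'\sim\mathcal N(0,I/M)$, and put

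$$U_i=\sum_{m\in B_i}f_m(Y_m)+\xi',\qquad\mu_i=E[\tilde F\mid B_i,A_{B_i},\zeta_{B_i},\xi'].$$

Given $(B_i,A_{B_i})$, the vector $\mu_i$ is a function of $U_i$, since $\tilde F$ depends on $(\zeta_{B_i},\xi')$ only through $U_i$.

Conditioning on $(\mathcal R_i,\omega_{\mathcal R_i},\xi')$ keeps the Hoeffding terms orthogonal. It multiplies the mean square of a term by $b^i/k$ for each relay involved, and by at most $1/k$ if $\xi$ is involved. The vector $\mu_i$ is a further conditional expectation, which maps $1_{m\in B}\,g_m$ to $1_{m\in B_i}\,g_m$. Hence

$$E\Big|\mu_i-\sum_{m\in B_i}g_m\Big|^2\le\frac d\tau\max\Big(1,\frac{b^{2i}}k\Big).\tag{9}$$

Fix $i\le s-2$. Let $G$ be the sum of the $g_m$ over $B_{i+1}\setminus B_i$, which is a $(b-1)b^i$-sample. Since $b^{2i+2}/k\le b^i$, (8) and (9) give $E|G-\mu_{i+1}|^2\le4b^id/\tau$.

Let $\mathcal C=(A,B_0,\dots,B_{s-1})$. Data processing, Lemma 1 and the Gaussian maximum entropy bound give

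$$\begin{aligned}h(U_{i+1}|\mathcal C)-h(U_i|\mathcal C)&=I(\zeta_{B_{i+1}\setminus B_i};U_{i+1}|\mathcal C)\ \ge\ I(G+\tau^{-4}\nu;\mu_{i+1}|\mathcal C)\\&\ge h(G+\tau^{-4}\nu|\mathcal C)-h(G+\tau^{-4}\nu-\mu_{i+1})\\&\ge\frac d2\ln\frac{(b-1)\tau^8}5-21d\ \ge\ \frac d2\Big[\ln b-8\ln\frac1\tau-45\Big].\end{aligned}$$

Sum over $i$, and use $h(U_0|\mathcal C)\ge h(\xi')$ and $h(U_{s-1}|\mathcal C)\le h(Y|X=x)$. The latter holds because, given $\mathcal C$, $Y$ is distributed as $U_{s-1}$ plus an independent vector. ■

### 2) Directions of small Fisher information

Write $O_w=X+\sqrt w\,\nu$. For any fixed set $B$ and any law of $X$, estimating $X$ by $O_w$ gives

$$I(X;Y_B|O_w)\le NC(|B|w)\le N|B|w/2.\tag{10}$$

**Lemma 3** *Fix a set $B$, an orthogonal projector $\Pi$, and numbers $1/t\le w<w'\le2/t$. Put $\bar\Pi=I-\Pi$. For any finitely supported law of $X$, with $V$ and $F$ as in (7),*

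$$I(X;V|O_w)\le I\big(X;(\Pi Y_m)_{m\in B}\,\big|\,O_{w'}\big)+\frac{4k\,E|\bar\Pi F|^2}{t^2(w'-w)}+\frac{8N|B|^2}{t^2}.$$

*Proof:* If $|B|\ge t/8$, the claim follows from (10). Assume $|B|<t/8$.

It suffices to treat finite quantizations of $V$ into cells of positive volume. Their informations converge to $I(X;V|O_w)$, and quantizing can only decrease $E|\bar\Pi F|^2$. So let $V$ be finite-valued, and put $\kappa_v(a)=P(V=v|A_B=a)$. This function is smooth and positive, and differentiating the Gaussian kernel gives

$$\sum_{m\in B}\nabla_{a_m}\ln\kappa_V(A_B)=\sqrt{2k}\,F .$$

For $\lambda\in[0,1]$ put

$$O(\lambda)=X+\sqrt2\,\lambda w'\,\bar\Pi\sum_{m\in B}\zeta'_m+\nu_\lambda .$$

Here $\nu_\lambda$ is an independent centered Gaussian vector, chosen so that $O(\lambda)-X$ has covariance $(w+\lambda(w'-w))I$. It exists and is nondegenerate because $2w'^2|B|<w$. The cross-covariance of $O(\lambda)-X$ with $A_m-X$, and with $Z_m$, is $\lambda w'\bar\Pi$ for each $m\in B$.

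Let $\pi_\lambda(v,o)$ be the joint density of $(V,O(\lambda))$. Apply the formula for differentiating a Gaussian expectation in its covariance [18] to $E[\kappa_v(A_B)\phi(O(\lambda))]$, for test functions $\phi$. This yields

$$\partial_\lambda\pi_\lambda=\frac{w'-w}2\,\Delta_o\pi_\lambda-w'\operatorname{div}_o(\pi_\lambda u),\qquad u(v,o)=\sqrt{2k}\,E[\bar\Pi F\mid V=v,O(\lambda)=o].$$

Given $V=v$, the vector $O(\lambda)$ is a vector with Gaussian tails plus an independent nondegenerate Gaussian. Differentiation and integration by parts are therefore justified as in de Bruijn's identity.

Put $z=\nabla_o\ln P(V=v|O(\lambda)=o)$. Using $\sum_v\pi_\lambda z=0$ and then completing the square,

$$\frac d{d\lambda}I(V;O(\lambda))=-\frac{w'-w}2E|z|^2+w'E\langle u,z\rangle\le\frac{w'^2E|u|^2}{2(w'-w)}\le\frac{4k\,E|\bar\Pi F|^2}{t^2(w'-w)}.\tag{11}$$

At $\lambda=0$ the observation is $O_w$, so

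$$I(X;V|O_w)=I(X;V)-I(V;O(0))\le I(X;V|O(1))+I(V;O(1))-I(V;O(0)).$$

At $\lambda=1$, the Gaussian vectors $\bar\Pi(Y_m-O(1))$, $m\in B$, are uncorrelated with $O(1)-X$ and with all $\Pi Z_{m'}$. They are thus independent of $(X,O(1),(\Pi Y_m)_{m\in B})$. This triple has the same law as it has with $O_{w'}$ in place of $O(1)$. Hence $I(X;V|O(1))\le I(X;(\Pi Y_m)_{m\in B}|O_{w'})$. Integrating (11) finishes the proof. ■

### 3) Completion of the proof

Set $t=M/K$, $L=2K^{10}$, $k=M/L$ and $\tau=K^{-4}$. The hypothesis $T>0$ implies $k\ge1$, and the bracket in Lemma 2 is at least $T$.

*Step 1: The entropy of the output.* We claim that

$$h(Y)\le\frac n2\ln(2\pi e)+nC_0.\tag{12}$$

For $P_s\ge1$ this follows from $E|Y|^2\le n(1+M^2P_r)$.

For $P_s<1$, let $W$ consist of $\lceil1/P_s\rceil$ fresh unit-noise observations $Y'_i$ of $X$. Then $I(Y;W)\le I(X;W)\le NC(2)$. Given $X$, the average over $i$ of $\sum_mf_m(Y'_i)$ is an unbiased estimate of $E[Y|X]$, and its mean square error is at most $nM^2P_rP_s$. The relays are independent given $X$, so $E|Y-E[Y|X]|^2\le n(1+MP_r)$. These two errors are orthogonal, and (12) follows from $h(Y)=I(Y;W)+h(Y|W)$.

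In particular $C_s\le C_0$. Moreover, Lemma 2 gives

$$E\,d(X)\le\frac{2nC_0-2I(X;Y)+n\ln M}{T}.\tag{13}$$

*Step 2: Estimating the informative subspace.* Let $\mathcal J(B,A_B)=E[FF^{\mathsf T}|B,A_B]$. This matrix lies between $0$ and $(|B|/k)I$, and its mean given $X$ is $J(X)$.

Draw $K^9$ fresh copies of $(B,A_B)$, independently given $X$, and let $\hat J$ be the average of their matrices $\mathcal J$. Since $E|B|^2\le2k^2$,

$$E\|\hat J-J(X)\|^2\le2N/K^9 .$$

Let $\Pi$ project onto the eigenvectors of $\hat J$ with eigenvalues above $2\tau$. The Hoffman–Wielandt inequality gives $\tau^2(\operatorname{rank}\Pi-d(X))\le\|\hat J-J(X)\|^2$. Also $\operatorname{tr}(\bar\Pi J(X))\le2\tau N+\sqrt N\|\hat J-J(X)\|$. Thus

$$E\operatorname{rank}\Pi\le E\,d(X)+\frac{2N}K,\qquad E\operatorname{tr}(\bar\Pi J(X))\le\frac{3N}{K^4}.\tag{14}$$

Now assign the relays independently and uniformly to $L$ groups, so that each group is a $k$-sample. Let $\Omega$ consist of this partition and the fresh copies. The copies are Gaussian observations of $X$ whose inverse noise variances have expected sum $2K^9k=t$. By concavity, for $w\ge1/t$,

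$$I(X;\Omega,O_w)\le NC(2tP_s).\tag{15}$$

*Step 3: Replacing the groups one at a time.* Split $Z$ into $L$ independent parts of variance $k/M$. Then $Y=\sum_{\ell}V_\ell$, where $V_\ell$ is as in (7) for group $\ell$. Let $G_\ell$ be the list of the vectors $\Pi Y_m$ in group $\ell$, and put

$$W_\ell=(\Omega,V_1,\dots,V_{\ell-1},G_{\ell+1},\dots,G_L).$$

By the chain rule,

$$I(X;V_1^L|O_w,\Omega)-I(X;G_1^L|O_w,\Omega)=\sum_\ell\big[I(X;V_\ell|O_w,W_\ell)-I(X;G_\ell|O_w,W_\ell)\big].\tag{16}$$

Conditioning on $W_\ell$ fixes $\Pi$ and the group. It changes the law of $X$, but leaves the noises of group $\ell$ Gaussian and independent of $X$. So Lemma 3 applies conditionally on $W_\ell$.

Apply it with $(w,w')=(w_i,w_{i+1})$, where $w_i=(1+i/K^2)/t$, and average over $0\le i<K^2$. The terms $I(X;G_\ell|O_{w_i},W_\ell)$ telescope. By (10), together they contribute at most $NM/(K^2t)$.

Given $X$, the projector $\Pi$ is independent of the groups and their noises. Hence $E|\bar\Pi F|^2=E\operatorname{tr}(\bar\Pi J(X))$ for every group. By (14), the average of (16) over $i$ is at most

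$$\frac{NM}{K^2t}+\frac{4LkK^2}{t}\cdot\frac{3N}{K^4}+\frac{16NLk^2}{t^2}=\frac{13N}K+\frac{8N}{K^8}\le\frac{14N}K .$$

So for some $w\in[1/t,2/t]$, using (15),

$$I(X;Y)\le NC(2MP_s/K)+I(X;G_1^L|O_w,\Omega)+14N/K.\tag{17}$$

*Step 4: The remaining Gaussian channel.* Given $\Omega$, the average of the $\Pi Y_m$ is a sufficient statistic for $G_1^L$. It equals $\Pi X$ plus Gaussian noise of variance $1/M$ in $\operatorname{rank}\Pi$ dimensions.

One of the estimates $0$ and $O_w$ of $X$ has mean square error at most $N\min(P_s,2/t)$. The function $(d,e)\mapsto d\,C(e/d)$ is concave and increasing in both arguments. The maximum entropy bound and Jensen's inequality therefore give

$$I(X;G_1^L|O_w,\Omega)\le\bar d\;C\Big(\frac{N\min(MP_s,2K)}{\bar d}\Big)$$

for every positive $\bar d\ge E\operatorname{rank}\Pi$.

Take $\bar d$ from (13) and (14), and substitute in (17). For reliable codes of rate $R$, Fano's inequality gives $I(X;Y)\ge nR-o(n)$. Dividing by $n$, letting $n\to\infty$ and then $R\uparrow C_s$ proves (5). ■
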